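# Envy Near Indifference: How Many Goods the Attributes Model Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the attributes model, utilities are dot products of random $d$-dimensional vectors. Its instances lie near indifference on the fair-division map of Böhm et al., where small instances with two goods per agent tend to admit envy-free allocations. We study how far this pattern extends when $d$ is fixed and the number of agents grows. With two attributes it fails: envy-freeness requires almost three goods per agent. With four or more, we find the exact threshold. With high probability, envy-free allocations do not exist at any fixed ratio of goods to agents below two, and do exist at every fixed ratio slightly above two. For every fixed $d\ge2$, any number of goods above a constant multiple of the number of agents suffices, in contrast to i.i.d. utilities.

## 1 Introduction

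Indivisible goods cannot always be allocated without envy, but random instances often can be. For i.i.d. uniform utilities, this phenomenon is well understood. With $n$ agents and $m$ goods, envy-free allocations are likely to exist when $m=\Omega(n\log n)$ [Dickerson et al., 2014], and already when $m=\Omega(n\log n/\log\log n)$ [Manurangsi and Suksompong, 2021]. Below this range, divisibility matters: $m=2n$ goods suffice, but $m=\lfloor cn\rfloor$ goods do not for any fixed non-integer $c$ [Manurangsi and Suksompong, 2020].

Later work allows agent-specific distributions [Bai and Gölz, 2022], smoothed utilities [Bai et al., 2022], and randomly renamed goods [Benadè et al., 2023; Manurangsi, 2026]. In these models, each agent still brings independent randomness for the individual goods. Results that permit correlation between agents [Dickerson et al., 2014; Garg et al., 2025] use $\Omega(n\log n)$ goods and require the agents' preferences to be well separated.

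Böhm et al. [2025] compare instance distributions by drawing them on a map. One of their sources is the *attributes model* [see also Boehmer et al., 2023], in which agents and goods are random points of $[0,1]^d$. Their experiments use $d=2$ and $d=5$, and their findings include the following:

- Attributes instances and i.i.d. instances both cluster near the instance in which all utilities are equal.
- For $n=3$ and $m=6$, position on the map is informative about envy-freeness, which is generally achievable away from the map's upper outline.
- The broad patterns persist for larger instances from a different distribution.

It is tempting to conclude that attributes instances behave like i.i.d. ones, so that two goods per agent are enough. The results above do not decide this. An attributes instance has rank at most $d$, and its agents become nearly identical to their neighbors as $n$ grows. Kroer and Peysakhovich [2019] obtain approximate equilibria in such low-rank markets, but we know of no threshold for exact envy-freeness.

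### 1.1 Our Approach and Results

Throughout, $d\ge2$ is fixed and $n\to\infty$. Our results are governed by the number
$$\kappa:=\frac{d+1}{d-1}.$$

In Section 3, we observe that the bundles of an envy-free allocation are in convex position. As a result, almost every agent needs at least $\kappa$ goods. This gives a lower bound of $3n-o(n)$ goods for $d=2$ and of $2n-o(n)$ goods for $d\ge3$.

In Section 4, we construct envy-free allocations whenever $m/n$ tends to a ratio slightly above an integer $k>\kappa$. Hence, **for every $d\ge4$, envy-free allocations first appear at exactly two goods per agent.** For $d=2$ and $d=3$, we determine the threshold only up to one good per agent. We also show that all $m\ge C_dn$ suffice, for a constant $C_d$, regardless of divisibility.

These results limit what the map can predict. Among three of its own sources, which all approach the same corner of the explicit map, the existence of envy-free allocations follows three different patterns.

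## 2 Preliminaries

An *allocation* partitions all $m\ge n$ goods into bundles $S_1,\dots,S_n$. We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector. "With high probability" (whp) means with probability tending to 1.

### 2.1 The Attributes Model

The priority vectors $a_1,\dots,a_n$ and the goods $g_1,\dots,g_m$ are independent and uniform in $[0,1]^d$. Agent $i$'s utility $u_{i,j}$ is proportional to $\langle a_i,g_j\rangle$, scaled so that $\sum_j u_{i,j}=1$. For a set $S$ of goods or points, let $g(S)$ be the sum of its vectors. An allocation is *envy-free* iff
$$\langle a_i,\,g(S_i)-g(S_{i'})\rangle\ge0\qquad\text{for all }i,i'.$$
Call a ratio $c$ *feasible* if envy-free allocations exist whp whenever $m/n\to c$. Let $c_d$ be the infimum of the feasible ratios.

### 2.2 Tools

Besides standard concentration inequalities, we use four known results.

**Convex position** [Bárány, 2001]. There is a constant $C_0=C_0(d)$ such that, for large $t$, the probability that $t$ independent uniform points of a cube are all vertices of their convex hull is at most $(C_0t^{-2/(d-1)})^t$.

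**Steinitz lemma** [Grinberg and Sevastyanov, 1980]. In any norm on $\mathbb R^d$, vectors of norm at most $R$ that sum to zero can be ordered so that all partial sums have norm at most $dR$.

**Fractional matchings** [Kahn, 1996]. For all $r$ and $\eta>0$, there is $\varphi>0$ with the following property. Give the edges of an $r$-uniform hypergraph nonnegative weights, with total at most 1 through each vertex and at most $\varphi$ through each pair of vertices. Then some matching has size at least $1-\eta$ times the total weight.

**Poincaré–Miranda theorem.** Let $f_1,\dots,f_r$ be continuous on a box in $\mathbb R^r$. Suppose each $f_i$ is nonpositive where the $i$th coordinate is minimal and nonnegative where it is maximal. Then the $f_i$ have a common zero.

## 3 Lower Bounds

In an envy-free allocation, each bundle maximizes its owner's linear function, so the vectors $g(S_i)$ are in convex position. Random goods offer few ways of achieving this with small bundles. All proofs are deferred to the appendix.

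**Theorem 1 ("Too Few").** *For each $d\ge2$, there is a constant $C$ such that whp no envy-free allocation exists if*

- *$d=2$ and $m\le3n-Cn^{2/3}$, or*
- *$d\ge3$ and $m\le2n-Cn^{1/\kappa}$.*

We will see that ratios just above 2 are feasible for $d\ge4$. In high dimension, adding goods can make envy unavoidable again.

**Proposition 1 ("Gap").** *For each $c\in(8/3,3)$ and each sufficiently large fixed $d$, whp no envy-free allocation exists when $m/n\to c$.*

## 4 Envy-Free Constructions

We first choose a target vector for each agent, and then assemble bundles that hit the targets precisely enough.

### 4.1 Targets and Tolerances

Set $\rho:=1/\log n$, $\hat a_i:=a_i/\|a_i\|$, and $\delta_i:=\min_{i'\ne i}\|\hat a_i-\hat a_{i'}\|$. Call agent $i$ *typical* if $\delta_i\ge\delta:=\rho\, n^{-1/(d-1)}$.

We call $x_1,\dots,x_n$ *targets* if $x_i=x_i^0+\rho\hat a_i$, where $\langle a_i,x_i^0-x_{i'}^0\rangle\ge0$ for all $i,i'$. The term $\rho\hat a_i$ makes each agent strictly prefer their own target, as in the spherical scoring rule. Agent $i$'s *tolerance* is
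$$E_i:=\{e\in\mathbb R^d:\ \|e\|\le\rho\delta_i/7,\ \ |\langle\hat a_i,e\rangle|\le\rho\delta_i^2/7\}.$$

**Lemma 1.** *Whp, all $\delta_i$ are at least $n^{-3}$ and all but $o(n)$ agents are typical. If all $\delta_i$ are positive, then for any targets the sets $x_i+E_i$ are disjoint, and every allocation with $g(S_i)\in x_i+E_i$ for all $i$ is envy-free.*

A typical tolerance has volume at least $n^{-\kappa-o(1)}$, and there are about $n^k$ bundles of size $k$. This is why $k>\kappa$ is the natural condition.

### 4.2 Hitting Targets with Large Bundles

A constant number of random goods per agent suffices to hit any nearly equal targets with polynomial precision, while using every good.

**Lemma 2.** *For each integer $R\ge1$, there is an integer $K=K(d,R)$ such that whp, as $N\to\infty$, a set $P$ of $KN$ independent uniform points of $[0,1]^d$ has the following property. Let $X$ be any finite family of points in $[0,R]^d$, and let $y_1,\dots,y_N$ satisfy $\|y_i-y_{i'}\|_\infty\le R$ and $\sum_iy_i=g(P\cup X)$. Then $P\cup X$ has a partition into $S_1,\dots,S_N$ with $\|g(S_i)-y_i\|_\infty\le N^{-8}$ for all $i$.*

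The proof creates goods at ever finer scales by pairing and rejection sampling. This idea comes from the differencing method of Karmarkar and Karp [1982] and its multidimensional version by Turner et al. [2020]. We use these goods to pass errors along a Steinitz ordering of the bundles.

**Theorem 2 ("Plenty").** *For each $d\ge2$, there is a constant $C_d$ such that whp an envy-free allocation exists if $m\ge C_dn$.*

If goods may be left over, the targets need not be close to each other.

**Lemma 3.** *Fix $\epsilon\in(0,1]$ and a compact set $Y\subset(0,\infty)^d$. There is $\gamma>0$ such that whp, as $M\to\infty$, a set of $M$ independent uniform points of $[0,\epsilon]^d$ has the following property. For every list of at most $\gamma M$ vectors $y_i\in Y$, it contains disjoint subsets $S_i$ with $\|g(S_i)-y_i\|_\infty\le M^{-7}$.*

### 4.3 Hitting Targets with Small Bundles

To match Theorem 1, most bundles must be small. We can find such bundles for almost all agents whose targets fit the available goods.

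**Lemma 4.** *Fix an integer $k\ge2$, an axis-parallel box $D$ of positive volume, $\xi>0$, and sequences with $\eta_N\to0$ and $N^k\omega_N\to\infty$. Let $N$ be sufficiently large. Let $\Omega_1,\dots,\Omega_N$ be disjoint measurable sets of volume at least $\omega_N$, all within distance $\eta_N$ of $k$ times the center of $D$. With probability at least $1-e^{-\xi^2N/(2k)}$, a set of $kN$ independent uniform points of $D$ contains disjoint $k$-sets $S_i$ with $g(S_i)\in\Omega_i$ for all but $\xi N$ indices $i$.*

The remaining agents and goods will be handled by Lemmas 2 and 3, which need a supply of tiny goods. We therefore cut the cube into boxes and set one corner aside. The difficulty is that the goods in each other box must form bundles that exactly the right fraction of agents prefer.

Given $\epsilon_1,\dots,\epsilon_d\in(0,\frac14)$ and $\zeta\ge0$, define for $0\le l<d$
$$D_l:=\prod_{r\le l}[0,\epsilon_r]\times[\epsilon_{l+1},1]\times[0,1]^{d-l-1},\qquad p_l:=(\epsilon_1,\dots,\epsilon_l,\,1+\epsilon_{l+1},\,1,\dots,1).$$
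The point $p_l$ is twice the center of $D_l$. Together with the corner $D_d:=\prod_{r\le d}[0,\epsilon_r]$, these boxes tile the cube. Let $V:=\operatorname{vol}(D_d)$, and let $\bar\epsilon$ be the mean of the $\epsilon_r$.

For $s\in\mathbb Z_d$, let $D_l^s$ and $p_l^s$ arise by shifting the coordinates cyclically by $s$. The *blueprint* consists of the points $p_l^s$ and the point $p_*:=(1+\zeta)\mathbf 1$. An agent's *favorite* is the blueprint point maximizing $\langle a_i,\cdot\rangle$. Let $\alpha_l$ be the probability that the favorite is a shift of $p_l$, and $\alpha_*$ the probability that it is $p_*$.

**Lemma 5.** *There is an integer $\Lambda=\Lambda(d)$ such that for each $\epsilon_0>0$ there is $\theta\in(0,1]$ with the following property. For every $\lambda\in(1,1+\theta)$, there are parameters with $0<\zeta\le\epsilon:=\epsilon_1\le\epsilon_0$ and $\epsilon\le\epsilon_r\le\Lambda\epsilon<\frac14$ for all $r$, such that*
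$$\alpha_l=\lambda\operatorname{vol}(D_l)\quad(0\le l<d),\qquad(1+\zeta)\,\alpha_*=\lambda V\bar\epsilon.\tag{1}$$

For $m\approx\lambda kn$, the first equations say that the box of each point $p_l^s$ supplies $k$ goods per agent who favors that point. The last says that the corner goods add up to what the agents favoring $p_*$ need.

**Theorem 3 ("Just Enough").** *For each $d\ge2$, there is $\theta_d>0$ such that, for every integer $k>\kappa$, every ratio $c\in(k,(1+\theta_d)k)$ is feasible.*

Theorems 1 and 3 immediately give the threshold.

**Corollary 1.** *For every $d\ge4$, we have $c_d=2$. Moreover, $2\le c_3\le3$ and $3\le c_2\le4$.*

### 4.4 Comparison of the Sources

The explicit map of Böhm et al. places an instance at the two largest singular values $(\sigma_1,\sigma_2)$ of its utility matrix. Indifference lies at $(\sqrt{n/m},0)$, and the map extends up to $\sigma_1=\sqrt n$.

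**Corollary 2.** *Fix $c\in(2,3)$ with $c<2(1+\theta_5)$. In each setting below, whp $\sigma_2\le\sigma_1\le\sqrt{3/2}$. Whp, an envy-free allocation exists in the settings marked "yes" and does not exist in those marked "no".*

| Source | $m=2n$ | $m=\lfloor cn\rfloor$ |
|---|---|---|
| I.i.d. uniform | yes | no |
| Attributes, $d=2$ | no | no |
| Attributes, $d=5$ | (open) | yes |

The first row is due to Manurangsi and Suksompong [2020]. Relative to the size of the map, all these instances converge to indifference. Thus, at that scale, position does not determine whether envy-freeness is achievable, even for the map's own sources.

This asymptotic statement does not contradict the experiments on small instances. It also concerns only exact envy-freeness. All utilities here are $O(1/m)$, so envy can be kept to $O(1/m)$ [Lipton et al., 2004].

## 5 Conclusion

In the attributes model, the number of goods needed for envy-freeness is dictated by convex position. Results for i.i.d. utilities transfer to this model in neither direction, although the two sources are neighbors on the map.

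Our analysis has two main limitations. It leaves open the values of $c_2$ and $c_3$, where $\kappa$ is an integer, as well as the case $m=2n$ for $d\ge4$. Its constants are also far too large to say anything about instances of practical size.

# APPENDIX

## A Deferred Details from Section 3

### A.1 Proof of Theorem 1

Almost surely, all utilities are positive and no agent is indifferent between two distinct sets of goods. In an envy-free allocation, every bundle is therefore nonempty, and $g(S_i)$ is the unique maximizer of $\langle a_i,\cdot\rangle$ among the bundle vectors. So any subfamily of these vectors is in convex position.

Fix an integer $1\le k<\kappa$. The sums of $t$ fixed disjoint $k$-sets of goods are independent, and each has density at most 1 on $[0,k]^d$. They are thus in convex position with probability at most $k^{dt}(C_0t^{-2/(d-1)})^t$. There are at most $m^{kt}/t!\le(em^k/t)^t$ unordered families of $t$ such sets. Since $\kappa=1+2/(d-1)$, some family is in convex position with probability at most
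$$\big(e\,k^dC_0\,m^k\,t^{-\kappa}\big)^t.$$
This is at most $2^{-t}$ for $t=\lceil C'm^{k/\kappa}\rceil$ and a large constant $C'$. Hence, whp, every envy-free allocation has $O(m^{k/\kappa})$ bundles of size $k$.

For $d=2$, we have $\kappa=3$, so an envy-free allocation forces $m\ge3n-O(m^{2/3})$. For $d\ge3$, the case $k=1$ forces $m\ge2n-O(m^{1/\kappa})$. As $m\le3n$, the theorem follows. ∎

### A.2 Proof of Proposition 1

Since $c/4>2/3$, there is a small $\eta>0$ with $(\frac c2-\eta)(\frac12-\eta)>2(\frac13+\eta)$. Call $x\in[0,1]^d$ *regular* if $\|x\|^2\le(\frac13+\eta)d$ and $\langle x,\mathbf 1\rangle\ge(\frac12-\eta)d$. The probability that a uniform vector is irregular tends to 0 as $d\to\infty$. So, for large fixed $d$, whp fewer than $n-m/3$ of the $n+m$ vectors are irregular. Also, whp every coordinate of $g([m])/n$ is at least $\frac c2-\eta$.

In any allocation, at least $n-m/3$ agents hold at most two goods. One of them, say $i$, is regular and holds only regular goods. By Cauchy–Schwarz,
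$$\langle a_i,g(S_i)\rangle\le2(\tfrac13+\eta)d<(\tfrac c2-\eta)(\tfrac12-\eta)d\le\langle a_i,g([m])\rangle/n.$$
Agent $i$ values their bundle below the average bundle, and so envies someone. ∎

## B Deferred Details from Section 4

### B.1 Proof of Lemma 1

The direction $\hat a_i$ has bounded density on the sphere, so $\Pr[\delta_i<t]=O(nt^{d-1})$. A union bound with $t=n^{-3}$ and Markov's inequality with $t=\delta$ give the first sentence.

Next, let $i\ne i'$, $e_i\in E_i$, and $e_{i'}\in E_{i'}$. Put $\Delta:=\|\hat a_i-\hat a_{i'}\|\ge\max(\delta_i,\delta_{i'})$. We have $\langle\hat a_i,x_i-x_{i'}\rangle\ge\rho\langle\hat a_i,\hat a_i-\hat a_{i'}\rangle=\rho\Delta^2/2$. Moreover,
$$\langle\hat a_i,e_i-e_{i'}\rangle=\langle\hat a_i,e_i\rangle-\langle\hat a_{i'},e_{i'}\rangle-\langle\hat a_i-\hat a_{i'},e_{i'}\rangle\ge-3\rho\Delta^2/7.$$
So agent $i$ strictly prefers $x_i+e_i$ to $x_{i'}+e_{i'}$. This gives both envy-freeness and disjointness. ∎

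### B.2 Proof of Lemma 2

All distances in this proof are in the maximum norm, and $N$ is large. Set
$$R':=(4d+5)R,\qquad b:=2dR',\qquad q:=2^{d+4}b,\qquad T:=32d+1.$$
Let $L$ be an even integer between $\frac12N^{1/(4d)}$ and $N^{1/(4d)}$, so that $R'L^{-T}\le N^{-8}$. Let $Q_t$ be the cube with center $z_t:=2^{t-1}\mathbf 1$ and side $L^{-t}$. A *level-$t$ parcel* is a set of $2^t$ points whose sum, called its *position*, lies in $Q_t$. Single points of $P$ are level-0 parcels.

**Making parcels.** Suppose we have $M\ge N$ disjoint level-$t$ parcels with independent uniform positions. Cut $Q_t$ into $L^d$ equal subcubes. Whp, each contains at least $M/(2L^d)$ parcels. Looking only at subcube membership, form at least $M/4$ disjoint pairs of parcels from subcubes that are opposite with respect to $z_t$.

The sums of these pairs are independent. Each equals $z_{t+1}$ plus two independent uniform vectors from the centered cube of side $L^{-t-1}$. Its density is a product of triangular densities, and on $Q_{t+1}$ it is at least $2^{-d}$ times the uniform density. By rejection sampling, we can keep each pair with probability $2^{-d}$ so that the kept sums are independent and uniform in $Q_{t+1}$. Whp, this yields $2^{-d-3}M$ level-$(t+1)$ parcels.

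Set $K:=8q\sum_{t<T}2^{(d+3)t}$. From disjoint parts of $P$, we obtain whp, for each $0\le t<T$, a family of $8qN$ level-$t$ parcels with independent uniform positions.

**Making couples.** Cut $Q_t$ into $L^{2d}\le\sqrt N$ *cells* of side $h_t:=L^{-t-2}$. Whp, each cell contains at least $4qN/L^{2d}$ level-$t$ parcels. A *couple* consists of two parcels in opposite cells, so its sum is within $h_t$ of $2z_t$. As $L$ is even, no cell is opposite to itself.

For each level, select exactly $qN$ disjoint couples, spread as evenly as possible over the pairs of opposite cells. Each cell then contains at least $qN/L^{2d}+1$ selected parcels. Nothing so far depends on $X$ or the $y_i$, and the rest of the proof is deterministic.

**Initial partition.** Give each bundle $q$ couples of each level. All other points of $P\cup X$ lie in $[0,R]^d$. Subtract their mean, order them by the Steinitz lemma, and cut the order into $N$ possibly empty intervals whose lengths differ by at most one. The sum of the original points in each interval is within $(2d+1)R$ of the average of these sums. Give one interval to each bundle.

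The *residuals* $r_i:=y_i-g(S_i)$ sum to zero. Any two differ by at most $R+2(2d+1)R+2\le R'$. Hence $\|r_i\|_\infty\le R'$.

**Round $t$.** For $t=0,\dots,T-1$, assume that $\|r_i\|_\infty\le R'L^{-t}$ for all $i$. We improve this bound to $L^{-t-1}$ by moving only level-$t$ parcels.

By the Steinitz lemma, renumber the bundles so that the partial sums $s_i:=r_1+\dots+r_i$ satisfy $\|s_i\|_\infty\le dR'L^{-t}$. Round the coordinates of $s_i/b$ toward zero to obtain $w_i\in h_t\mathbb Z^d$. Then
$$w_0=w_N=0,\qquad\|w_i\|_\infty\le L^{-t}/2,\qquad\|bw_i-s_i\|_\infty\le bh_t.$$

Withdraw all level-$t$ couples. For each $1\le i<N$, do the following $b$ times. Take two different unused couples $\{A,A'\}$ and $\{B,B'\}$ such that the cell of $A$ is the cell of $B$ translated by $w_i$. Give $A,B'$ to bundle $i$ and $A',B$ to bundle $i+1$. The sums of these two pairs are within $h_t$ of $2z_t+w_i$ and $2z_t-w_i$, respectively.

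Such couples always exist. At most $4bN$ parcels are ever used, so at most $4bL^{2d}/q=2^{-d-2}L^{2d}$ cells have fewer than two unused parcels. At least $2^{-d}L^{2d}$ cells are translated by $w_i$ to another cell or to themselves. For one of them, both the cell and its translate have two unused parcels. Choose $B$ in the cell, and choose $A$ in the translate outside $B$'s couple.

Each bundle has now received at most $2b\le q$ pairs of parcels. Bring this number to exactly $q$ with the unused couples, which uses all of them. The sum of bundle $i$ has changed by $b(w_i-w_{i-1})$, up to an error of $2qh_t$. Since $r_i=s_i-s_{i-1}$, the new residual has norm at most $(2q+2b)h_t\le L^{-t-1}$. The residuals still sum to zero.

After the last round, all residuals have norm at most $N^{-8}$. ∎

### B.3 Proofs of Theorem 2 and Lemma 3

**Theorem 2.** Let $C_d:=K(d,1)$. Take the targets $x_i:=z+\rho\hat a_i$, with $z$ chosen so that $\sum_ix_i=g([m])$. Apply Lemma 2 with $N=n$ and $y_i=x_i$, where $P$ is the first $C_dn$ goods and $X$ is the rest. When all $\delta_i\ge n^{-3}$, errors of size $O(n^{-8})$ lie within the tolerances. Lemma 1 completes the proof. ∎

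**Lemma 3.** It suffices to prove the claim for a neighborhood of each $y\in Y$. Indeed, finitely many such neighborhoods cover $Y$, and we can use a separate constant fraction of the points for each.

Choose an integer $J\ge K(d,3)$ such that $D:=\prod_l[0,2y_l/J]$ lies in $[0,\epsilon]^d$, where $y_l$ denotes the $l$th coordinate of $y$. For $N=\lfloor\gamma'M\rfloor$ with a small constant $\gamma'$, whp at least $JN$ points lie in $D$. Take the first $JN$ of them, which are independent and uniform in $D$. Rescale the coordinates so that $D$ becomes the unit cube. Then $y$ becomes $\frac J2\mathbf 1$, and whp the points sum to $N(\frac J2\mathbf 1+o(1))$.

Consider at most $N/2$ vectors within maximum-norm distance 1 of $\frac J2\mathbf 1$. Extend the list to length $N$ with equal dummy vectors, so that it sums to the total of the points. The dummies are within $1+o(1)$ of $\frac J2\mathbf 1$, so Lemma 2 applies with $R=3$. Discard the dummies' bundles. Undoing the rescaling does not increase errors, and $N^{-8}\le M^{-7}$ for large $M$. ∎

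### B.4 Proof of Lemma 4

Rescale $D$ to the unit cube. We construct a fractional matching and round it.

**A random bundle.** There are random vectors $V_1,\dots,V_k$, each uniform in the cube, whose sum is always $\frac k2\mathbf 1$ [Gaffke and Rüschendorf, 1981]. To obtain them, treat the coordinates independently. For uniform $x\in[0,1]$, use pairs $(x,1-x)$ and, if $k$ is odd, one triple $(x,\{x+\frac12\},1-\{2x\})$, where braces denote fractional parts.

Fix a small constant $\ell>0$. Independently of the $V_s$, draw $I$ uniformly from $[N]$, then $Y$ uniformly from $\Omega_I$, and $Z_1,\dots,Z_{k-1}$ independently and uniformly from $[-\ell/2,\ell/2]^d$. Set
$$Z_k:=Y-\tfrac k2\mathbf 1-\sum_{s<k}Z_s,\qquad G_s:=V_s+Z_s.$$
Then $\sum_sG_s=Y\in\Omega_I$. For large $N$, we have $\|Z_s\|_\infty\le k\ell$ for all $s$. So all $G_s$ lie in the cube with probability at least $1-\eta$, where $\eta:=2dk^2\ell$.

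Let $\psi\le\ell^{-d(k-1)}$ be the density of $(G_1,\dots,G_{k-1})$. Given $I=i$, the density of $(G_1,\dots,G_k)$ is
$$F(i,x_1,\dots,x_k)=\psi(x_1,\dots,x_{k-1})\cdot\frac{\mathbb 1[x_1+\dots+x_k\in\Omega_i]}{\operatorname{vol}(\Omega_i)}.$$
Restrict $F$ to $[N]\times([0,1]^d)^k$, equipped with the uniform probability measure. Its integral lies in $[1-\eta,1]$. For $W\subseteq\{0,\dots,k\}$, let $F_W$ be its marginal on the arguments in $W$, where argument 0 is the index $i$. Almost everywhere, the following bounds hold.

- If $|W|=1$, then $F_W\le1$. This is clear for $W=\{0\}$. Otherwise, it holds because $V_s$ is uniform and independent of $Z_s$.
- If $W$ omits some $s\ge1$, then $F_W=O(1)$. Indeed, given $I$, $Y$, and $V_1,\dots,V_k$, any $k-1$ of the vectors $Z_1,\dots,Z_k$ are a volume-preserving affine image of $(Z_1,\dots,Z_{k-1})$.
- If $W=\{1,\dots,k\}$, then $F_W=O(1/(N\omega_N))$, since the $\Omega_i$ are disjoint.
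- If $W=\{0,\dots,k\}$, then $F_W=O(1/\omega_N)$.

As $N^k\omega_N\to\infty$, we get $\|F_W\|_\infty=o(N^{|W|-1})$ whenever $|W|\ge2$.

**A fractional matching.** Split the points into $k$ groups of size $N$. Form a $(k+1)$-partite hypergraph whose parts are $[N]$ and these groups. Give the edge $e=(i,g_{j_1},\dots,g_{j_k})$ the weight $w(e):=F(e)/N^k$. Edges of positive weight are valid bundles, and the expected total weight is at least $(1-\eta)N$.

Let $\Sigma_W$ be the expectation of $\sum w(e)w(e')$ over ordered pairs of edges that agree in exactly the parts $W$. Integrating out the vertices that are not shared gives
$$\Sigma_W\le N^{|W|+2(k+1-|W|)-2k}\int F_W^2\le N^{2-|W|}\|F_W\|_\infty.$$
Thus $\Sigma_W\le N$ for $|W|=1$, and $\Sigma_W=o(N)$ for $|W|\ge2$.

Write $w(v)$ and $w(v,v')$ for the weight through a vertex and through a pair of distinct vertices. We obtain $\mathbb E\sum_{v\ne v'}w(v,v')^2=o(N)$. Summing over the vertices of any one part, we also obtain
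$$\mathbb E\sum_v(w(v)-1)^2\le N+o(N)-2(1-\eta)N+N\le3\eta N.$$

Take $\varphi$ from Kahn's theorem for $r=k+1$ and $\eta$. Delete all edges through pairs with $w(v,v')>\varphi$. This loses weight at most $\sum w(v,v')^2/\varphi$, which is $o(N)$ in expectation. Then scale down the edges at each vertex with $w(v)>1$. By Cauchy–Schwarz, this loses expected weight at most $(k+1)\sqrt{3\eta}\,N$.

**Rounding.** Let $\nu$ be the largest number of indices that can simultaneously receive valid bundles. For small enough $\ell$, Kahn's theorem gives $\mathbb E\nu\ge(1-\xi/2)N$. Changing one of the $kN$ points changes $\nu$ by at most one. McDiarmid's inequality now yields the claimed probability. ∎

### B.5 Proof of Lemma 5

Set $\Lambda_r:=(2^{d+3}d)^{r-1}$ and $\Lambda:=\Lambda_d$. Choose $\theta\le1$ with $(2\theta)^{1/d}<\min(\epsilon_0,1/(4\Lambda))$, and put $\tau:=1-1/\lambda<\theta$. Write $\epsilon_r=\beta_r\epsilon$ for $r\ge2$ and $\zeta=\beta_*\epsilon$. We consider the parameter box
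$$\tau^{1/d}/\Lambda\le\epsilon\le(2\tau)^{1/d},\qquad1\le\beta_r\le\Lambda_r,\qquad0\le\beta_*\le1.$$
Throughout this box, the blueprint points are distinct. Ties therefore have probability zero, and the $\alpha_l$ and $\alpha_*$ are continuous.

Define a point's *score* for a vector $a$ as $\langle a,p-\mathbf 1\rangle$. We use the following observation twice:

($\dagger$) If $p_l^s$ has a coordinate below 1 in a position where $a$ is at least $\frac12$, its score is at most $\Lambda\epsilon-\frac12(1-\Lambda\epsilon)<0$.

We now pair each variable with a function and check the Poincaré–Miranda conditions.

**The variable $\epsilon$.** Use $V\big(1-\frac{\bar\epsilon}{1+\zeta}\big)-\tau$. At the lower end, $V\le(\Lambda\epsilon)^d=\tau$, so the function is nonpositive. At the upper end, $V\ge2\tau$ and $\bar\epsilon<\frac14$, so it is positive.

**The variable $\beta_*$.** Use $(1+\zeta)\alpha_*-\lambda V\bar\epsilon$. At $\beta_*=0$, we have $p_*\le p_0$ coordinatewise, so $\alpha_*=0$. At $\beta_*=1$, the point $p_*$ dominates all shifts of $p_0$. By ($\dagger$), it is the favorite of every $a\in[\frac12,1]^d$. Hence $\alpha_*\ge2^{-d}>2(\Lambda\epsilon)^{d+1}\ge\lambda V\bar\epsilon$.

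**The variable $\beta_{l+1}$, for $1\le l<d$.** Use $\alpha_l-\lambda\operatorname{vol}(D_l)$. At $\beta_{l+1}=1$, each shift of $p_l$ is dominated by a shift of $p_0$, so $\alpha_l=0$.

At $\beta_{l+1}=\Lambda_{l+1}$, consider any $a$ whose first $l$ coordinates are at most $\Lambda_{l+1}\epsilon/(4d)$ and whose other coordinates are at least $\frac12$. Then $p_l$ has score at least $\Lambda_{l+1}\epsilon/4>d\Lambda_l\epsilon$. Shifts of $p_{l'}$ with $l'<l$ have score at most $\Lambda_l\epsilon$, and $p_*$ has score at most $d\epsilon$. Shifts of $p_{l'}$ with $l'>l$ have negative score by ($\dagger$). So the favorite is a shift of $p_l$, and
$$\alpha_l\ge2^{-d}\Big(\frac{\Lambda_{l+1}\epsilon}{4d}\Big)^l\ge2(\Lambda_l\epsilon)^l\ge\lambda\operatorname{vol}(D_l).$$

The $d+1$ functions thus have a common zero. It satisfies all equations in (1) except possibly the one for $l=0$. Since the probabilities and the volumes each sum to one,
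$$\alpha_0=1-\lambda\big(1-V-\operatorname{vol}(D_0)\big)-\frac{\lambda V\bar\epsilon}{1+\zeta}=\lambda\operatorname{vol}(D_0)+1-\lambda+\lambda\tau=\lambda\operatorname{vol}(D_0).$$
Finally, (1) gives $\alpha_*>0$, which forces $\zeta>0$. ∎

### B.6 Proof of Theorem 3

**Constants.** Let $K:=K(d,\Lambda)$ be as in Lemma 2. Let $\theta_d$ be given by Lemma 5 for $\epsilon_0:=1/(4K\Lambda^{d+1})$, and fix a blueprint for $\lambda:=c/k$. By (1), $\alpha_*\le2(\Lambda\epsilon)^{d+1}$, so $K\alpha_*\le\epsilon^d/2$. Take $\gamma$ from Lemma 3 for $\epsilon$ and $Y:=[\zeta/2,k]^d$. Put $\xi:=\min(\alpha_*/4,\gamma\epsilon^d/5)$.

**Sorting agents and goods.** Give good $j$ the label $s=j\bmod d$. Reveal all priority vectors, and let $p(i)$ be agent $i$'s favorite. For each good with label $s$, reveal which of $D_0^s,\dots,D_d^s$ contains it, and whether it lies in $[0,\epsilon]^d$. Call it *small* if it lies in $D_d^s$. Small goods lie in $[0,\Lambda\epsilon]^d$, and all goods in $[0,\epsilon]^d$ are small.

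By (1) and cyclic symmetry, whp the first sentence of Lemma 1 and the following statements hold.

- For each $l<d$ and each $s$, the point $p_l^s$ is the favorite of $(1+o(1))\alpha_ln/d$ agents. The box $D_l^s$ contains $(1+o(1))k\alpha_ln/d$ goods with label $s$.
- The point $p_*$ is the favorite of $(1+o(1))\alpha_*n$ agents.
- At least $2\epsilon^dn$ goods lie in $[0,\epsilon]^d$, because $c>2$.

Given the revealed information, the goods of label $s$ in $D_l^s$, for $l<d$, are independent and uniform in that box. The same holds for the goods in $[0,\epsilon]^d$.

Choose a set $\mathcal A$ of $N:=\lfloor(\alpha_*-2\xi)n\rfloor$ typical agents with favorite $p_*$. Between $\xi n$ and $3\xi n$ other agents have this favorite. Among the goods in $[0,\epsilon]^d$, reserve a set $P$ of $KN$ goods and a disjoint set $P'$ of $\lfloor\epsilon^dn\rfloor$ goods. Whp, $P'$ has the property in Lemma 3, and $P$, scaled by $1/\epsilon$, has the property in Lemma 2. Both properties hold for all admissible vectors at once, so these vectors may depend on the goods.

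**Targets.** Set
$$x_i:=\tfrac k2p(i)+z+\rho\hat a_i,$$
where $z\in n^{-3}\mathbb Z^d$ is chosen so that $\|g([m])-\sum_ix_i\|=O(n^{-2})$. These are targets in the sense of Section 4.1.

The boxes tile the cube, and $p_l$ is twice the center of $D_l$. Therefore (1) gives $\mathbb E\,p(i)=\lambda\mathbf 1$. So both $g([m])/n$ and $\frac1n\sum_i\frac k2p(i)$ converge in probability to $\frac c2\mathbf 1$. Hence, for some deterministic sequence $\eta_n\to0$, whp $\|z\|\le\eta_n$.

**Step 1: Most agents get $k$ goods.** For a typical agent $i$, let
$$E_i':=\{e:\ \|e\|\le\rho^6\delta,\ \ |\langle\hat a_i,e\rangle|\le\rho^6\delta^2\}\subseteq E_i.$$
This set has volume $\Theta(\rho^{6d}\delta^{d+1})=n^{-\kappa-o(1)}$.

Put $\xi':=\xi/(3k)$. For each $l<d$ and each $s$, take $\lfloor(1-\xi')\alpha_ln/d\rfloor$ typical agents with favorite $p_l^s$, and $k$ times as many goods of label $s$ from $D_l^s$. Apply Lemma 4 with parameter $\xi'$ and $\Omega_i:=x_i+E_i'$. These sets are disjoint by Lemma 1. They lie within $o(1)$ of $\frac k2p_l^s$, and they are large enough because $k>\kappa$.

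The failure probability is exponentially small, and only polynomially many grid points satisfy $\|z\|\le\eta_n$. So whp the lemma's conclusion holds for all these $z$, including the actual one. After this step, at most $\xi n$ agents with favorites other than $p_*$ are unserved. At most $\xi n$ goods that are not small remain.

**Step 2: All other agents outside $\mathcal A$.** Give each remaining good that is not small to a different agent outside $\mathcal A$ with favorite $p_*$.

At most $4\xi n\le\gamma|P'|$ agents outside $\mathcal A$ were not served in Step 1. Each still needs either $x_i$ or, if holding a good $j$, the vector $x_i-g_j$. In the first case, all coordinates are at least $\epsilon-o(1)$. In the second, they are at least $\frac k2(1+\zeta)-1-o(1)\ge\zeta-o(1)$. In both cases they are at most $k$, so these vectors lie in $Y$.

By Lemma 3, goods from $P'$ complete all these bundles with error $O(n^{-7})$. Since $\delta_i\ge n^{-3}$, this error lies in $E_i$.

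**Step 3: The agents in $\mathcal A$ take everything else.** All remaining goods are small, and they include $P$. Their sum is $\sum_{i\in\mathcal A}x_i+\Gamma$. Here $\Gamma$ collects the errors of Steps 1 and 2 and the rounding of $z$, so $\|\Gamma\|=O(n\rho^6\delta)$. We spread $\Gamma$ over directions to which the agents are indifferent.

Let $\Pi_i$ be the orthogonal projection onto $\hat a_i^\perp$, and let $v$ be any unit vector. The directions of typical agents are $\delta$-separated. So at most $O((\rho^2/\delta)^{d-1})=o(n)$ of them lie within $\rho^2$ of $v$ or $-v$. Every other agent in $\mathcal A$ satisfies
$$\langle v,\Pi_iv\rangle\ge1-|\langle v,\hat a_i\rangle|\ge\rho^4/2.$$
Hence the least eigenvalue of $\sum_{i\in\mathcal A}\Pi_i$ is $\Omega(n\rho^4)$. There is thus a vector $h$ with $\sum_{i\in\mathcal A}\Pi_ih=\Gamma$ and $\|h\|=O(\rho^2\delta)$.

For $i\in\mathcal A$, set $y_i:=x_i+\Pi_ih$. These vectors are within $o(1)$ of each other, and they sum exactly to the total of the remaining goods. Scale by $1/\epsilon$ and apply Lemma 2 with $R=\Lambda$. This partitions all remaining goods so that
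$$g(S_i)-x_i=\Pi_ih+O(n^{-8})\qquad(i\in\mathcal A).$$
This error has norm $O(\rho^2\delta)$, and its component along $\hat a_i$ is $O(n^{-8})$. It therefore lies in $E_i$.

Every good is now allocated, and $g(S_i)\in x_i+E_i$ for every agent. By Lemma 1, the allocation is envy-free. ∎

### B.7 Proof of Corollary 2

In the attributes model, whp every coordinate of $g([m])$ is at least $m/3$. In the i.i.d. uniform model, whp every row sum before scaling is at least $m/3$. In both cases, all $u_{i,j}\le3/m$, and so
$$\sigma_2^2\le\sigma_1^2\le\sum_{i,j}u_{i,j}^2\le3n/m\le3/2.$$

Manurangsi and Suksompong [2020, Theorems 3.1 and 4.1 of the arXiv version] prove the following for i.i.d. uniform utilities. Envy-free allocations exist whp if $m=rn$ for an integer $r\ge2$. Whp, they do not exist if $rn+n^{\epsilon}\le m\le(r+1)n-n^{\epsilon}$ for a fixed positive integer $r$ and a fixed $\epsilon\in(0,1)$. This gives the first row. The second row is Theorem 1. The last entry is Theorem 3 with $d=5$ and $k=2>\kappa=3/2$. ∎
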